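# FEATURE REORGANIZATION IN QUADRATIC NETWORKS FOLLOWS A SHORTEST-PATH LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with fewer neurons than useful features must choose which features to keep, and it can revise that choice many times during training. For quadratic networks with unequal input variances, this process has been solved for a single neuron. We solve it at every width, from unaligned weights, in the limit of small initialization. The inputs have independent coordinates and the teacher is diagonal. The features are the vertices of a graph whose edge lengths change at constant rates. When an edge reaches length zero, a feature enters or replaces another, and every length is reset to a shortest-path distance. This finite recursion gives every plateau of population gradient flow, every transition time, the final features, and the order of magnitude of every off-diagonal entry of the learned matrix. The law holds for almost every problem in which no two features can invade each other, including almost every problem with negative excess kurtoses. For exactly Gaussian inputs, we prove it for almost every problem on which the recursion meets no tie. The law shows that learning one feature can greatly hasten the replacement of another, and can decide which features the network finally keeps.

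## 1 INTRODUCTION

The features a network learns first need not be the ones it keeps. Networks favor features that are easy to extract over features that predict better (Hermann et al., 2024), and further training can reverse this preference. A theory of feature learning should therefore give the whole history: which features are in use at each time, which one replaces which, and when.

Anonymous (2026) study this history in quadratic networks and solve it for isotropic Gaussian inputs. For unequal variances, they prove that a single neuron can abandon an early feature for a more predictive one. For independent inputs with general variances and kurtoses, they rank features by initial growth and by loss reduction, and test the rankings numerically at width one. They leave the trajectory of a wider network open.

The usual routes to a solution are closed here. Unequal variances destroy the Riccati form of the isotropic dynamics. Aligned initialization removes the phenomenon, because a diagonal student never changes its support. Replacement is driven by off-diagonal entries that stay extremely small for most of training, and products of these entries can be larger than the entries they feed. Linearizing around the plateaus therefore gives wrong answers. We prove the following.

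- At small initialization and any width, the entire trajectory follows an explicit shortest-path recursion, which does not depend on the initial directions (Section 3).
- The arrival of one feature can shorten the wait for a replacement between two others by an arbitrarily large factor, even for Gaussian inputs (Section 4.1).
- With light-tailed inputs, the same effect decides the final features. Two problems with identical feature rankings can end in different representations (Section 4.2).

## 2 MODEL AND ITS PLATEAUS

The input $z\in\mathbb R^n$ has independent mean-zero coordinates, which we call features. Feature $i$ has variance $d_i>0$ and excess kurtosis $\kappa_i>-2$, and $\Sigma=\operatorname{diag}(d_i)$. The student is $z^\top Mz-\operatorname{tr}(M\Sigma)$, with $M=WW^\top$, $W\in\mathbb R^{n\times k}$ and $1\le k<n$. The teacher has the same form, with $M_\star=\operatorname{diag}(\lambda_i)\succ0$. Up to a rescaling of time, gradient flow on the population squared loss is (Anonymous, 2026, Theorem A.1)

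$$\dot W=\Big(\Sigma R\Sigma+\tfrac12\operatorname{diag}(d_i^2\kappa_iR_{ii})\Big)W,\qquad R=M_\star-M. \tag{1}$$

We start from $W(0)=\sqrt\varepsilon\,W_0$ and measure time in units of $L=\frac12\log(1/\varepsilon)$.

Put

$$a_i=d_i\lambda_i,\qquad b_i=(1+\kappa_i/2)\,a_i,\qquad g_i=d_ib_i .$$

A problem is a point $(d,a,b)\in(0,\infty)^{3n}$. Gaussian problems form the subfamily $b=a$. The matrix $Q=\Sigma^{1/2}M\Sigma^{1/2}$ obeys

$$\dot Q_{xy}=(h_x+h_y)Q_{xy}-(d_x+d_y)(Q^2)_{xy},\qquad h_x=g_x-\tfrac12d_x\kappa_xQ_{xx}. \tag{2}$$

This flow on symmetric matrices preserves rank. It also commutes with the sign flips $Q_{xy}\mapsto\sigma_x\sigma_yQ_{xy}$, for $\sigma\in\{\pm1\}^n$.

Each set $S$ of features gives an equilibrium $Q^S=\operatorname{diag}(a_i1_{i\in S})$. We call the features in $S$ *active* and the others *idle*. The linearization at $Q^S$ is diagonal, and entry $xy$ grows at rate

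$$\omega_{xy}=\begin{cases}g_x+g_y,&x,y\notin S,\\ d_x(b_x-a_y),&x\notin S,\ y\in S,\\ -(d_xa_y+d_ya_x),&x,y\in S,\ x\ne y,\\ -2g_x,&x=y\in S.\end{cases} \tag{3}$$

The second line is Proposition H.2 of Anonymous (2026). It says that an idle feature $x$ can invade an active feature $y$ when $b_x>a_y$. Two features that can invade each other mix rather than replace one another. We study replacement, so we assume

$$\text{no two distinct features satisfy both } b_x\ge a_y \text{ and } b_y\ge a_x. \tag{4}$$

This is an open condition. It holds whenever the $a_i$ are distinct and all $\kappa_i\le0$, so it also allows small positive kurtoses.

## 3 THE TRAJECTORY FOLLOWS A SHORTEST-PATH RECURSION

### 3.1 THE RECURSION

For an active set $S$, let $\mathcal G_S$ be the graph in which two distinct features are joined when at least one is active. The edge $xy$ has rate $\omega_{xy}$. While $|S|<k$, we add a vertex $0$ that represents unused width, and join it to each idle feature $m$ by an edge of rate $g_m$.

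Start at $\tau_0=0$ with $S_0=\varnothing$ and all edges of length one. Then repeat three steps.

1. **Wait.** Each edge has length $\ell_e(\tau)=\ell_e(\tau_r)-\omega_e(\tau-\tau_r)$. Stop if no rate is positive. Otherwise, let $\tau_{r+1}$ be the first time at which an edge of positive rate has length zero. This edge joins an idle feature $j$ to some $s\in S_r\cup\{0\}$.
2. **Exchange.** Set $S_{r+1}=(S_r\cup\{j\})\setminus\{s\}$. The event is an *entry* if $s=0$ and a *replacement* otherwise.
3. **Reset.** Give each edge of $\mathcal G_{S_{r+1}}$ the distance between its endpoints in $\mathcal G_{S_r}$ at time $\tau_{r+1}$.

An event is *regular* if, just before the reset, only one edge has length zero and any two vertices are joined by a unique shortest simple path. Between events, write $D_\tau(x,y)$ for the distance in the current graph.

### 3.2 THE LIMIT OF GRADIENT FLOW

For almost every problem satisfying (4) and almost every $W_0$, we prove that, as $\varepsilon\to0$,

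$$M(\tau L)\to\operatorname{diag}(\lambda_i1_{i\in S_r})\qquad\text{for }\tau_r<\tau<\tau_{r+1}, \tag{5}$$

and that, for $x\neq y$ and all but finitely many $\tau>0$,

$$|M_{xy}(\tau L)|=\varepsilon^{D_\tau(x,y)/2+o(1)} \tag{6}$$

(Theorem A.1). The last set in the recursion gives the exact endpoint of training for all small $\varepsilon$.

The first $k$ features enter in decreasing order of $g_i$, at times $1/g_i$. At most $k(n-k)$ replacements follow. After $\tau_k$, the limit in (5) has rank $k$, so the student subspace converges to the span of the active features. A feature that arrives by replacement thus joins that subspace and is expressed at the same limiting time. On this timescale, no silent alignment precedes a replacement.

### 3.3 WHY SHORTEST PATHS APPEAR

Sign symmetry allows a product of entries to feed $Q_{xy}$ only if its factors contain a path from $x$ to $y$. Exponents add along the path, so the largest product comes from the shortest path. A transition makes one entry large and changes the rates around it. This transfers the product into a mode that then grows at its own rate.

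That reasoning gives only an upper bound, since the leading product could have coefficient zero or cancel against another. Some coefficients do vanish. We show that the required ones do not, by continuing them to complex values of the data and finding a pole (Appendix C). We exclude cancellation by showing that ties are exceptional, using a reduction of the recursion modulo two (Appendix E).

## 4 LEARNING ONE FEATURE REORGANIZES THE OTHERS

Both examples have width two. Features 1 and 2 enter at $\tau_1=1/g_1$ and $\tau_2=1/g_2$. Put $\Pi=a_1(\tau_2-\tau_1)$. Just before the second reset, each feature $m\ne1$ has

$$\ell_{m0}=1-g_m\tau_2,\qquad \ell_{m1}=1-g_m\tau_2+d_m\Pi .$$

For $m\ge3$, the path $m,0,2,1$ has length $1-g_m\tau_2+d_2\Pi$. It is a shortcut whenever $d_2<d_m$.

### 4.1 A LOW-VARIANCE FEATURE HASTENS REPLACEMENT

Take three Gaussian features with $g_1>g_2>g_3$ and $a_1<a_3<a_2$. For almost every such problem, feature 3 replaces feature 1 at

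$$\tau_3=\tau_2+\frac{1-g_3\tau_2+\min(d_2,d_3)\,\Pi}{d_3(a_3-a_1)} .$$

Linear theory has $d_3$ in place of the minimum, as does a single neuron trained on features 1 and 3 alone. The ratio of the true wait $\tau_3-\tau_2$ to that prediction tends to zero as $d_2\to0$ and $g_3\to g_2$, with $g_2$ and feature 1 fixed. For $d=(2,0.01,0.9)$ and $a=(1,100,1.1)$, the formula gives $\tau_3\approx1.17$ rather than $6.11$.

### 4.2 A THIRD FEATURE DECIDES THE FINAL REPRESENTATION

Take $g=(2,1,0.9,0.7)$, $a=(1,100,8,9)$ and $d=(2,d_2,0.5,0.1)$. Features 3 and 4 race to replace feature 1, at rates $0.4$ and $0.6$. Neither can invade the other or feature 2, so the winner stays.

If $d_2=0.8$, both edges have length $0.35$ after the reset, and the final set is $\{2,4\}$. If $d_2=0.2$, the edge from 3 to 1 is reset to $0.2$, and the final set is $\{2,3\}$. By Theorem A.1, gradient flow has these outcomes for almost every nearby problem. The rankings by teacher amplitude $\lambda_i$, loss reduction $a_ib_i$ and initial growth $g_i$ are the same in the two cases.

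## 5 RELATED WORK

**Exact dynamics of quadratic networks.** Isotropic inputs give a solvable matrix Riccati equation (Martin et al., 2024; Ben Arous et al., 2025). Anisotropic Gaussian inputs have been analyzed for one neuron (Braun et al., 2026; Anonymous, 2026). Ziyin et al. (2026) obtain Lotka–Volterra dynamics when the data matrices share an eigenbasis, which the matrices $zz^\top-\Sigma$ do not. Scherlis et al. (2022) describe the optima in the heavy-tailed regime where features mix.

**Saddle-to-saddle limits.** Complete limiting trajectories are known for diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023). Related limits hold for mirror flows (Berthier & Pillaud-Vivien, 2026) and for diagonal tensor targets, where activation clocks define a greedy matching (Yarotsky et al., 2026). Greedy low-rank learning (Li et al., 2021) and alternating gradient flows (Kunin et al., 2025) describe stages that begin when a dormant direction activates. The replacements solved here occur after every direction is in use.

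**Heteroclinic dynamics.** Composing local and global maps in logarithmic coordinates is a classical method (Krupa & Melbourne, 1995; Hofbauer & Sigmund, 1998), and Bakhtin (2011) shows that passages through successive saddles can retain memory. We use this method with the linearization theorem of Sternberg (1958). The additional difficulty here is that nonlinear terms of the global maps, of degree growing with the width, can set the leading order.

## 6 CONCLUSION

A finite recursion describes feature entry and replacement in a quadratic network of any width. Its reset step couples features that never compete directly, and this coupling affects both the timing and the outcome of learning.

The result is asymptotic in the initialization scale and assumes a teacher diagonal in the independent coordinates. It does not cover mixing. Within the exactly Gaussian family, we have excluded ties only for the events specified in Proposition E.1. For later events, regularity is a hypothesis, which can be checked by running the recursion.

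## A THE SHORTEST-PATH LAW

Let $\xi_i$ be the rows of $\Sigma^{1/2}W_0$. For $|S|<k$ and $m,l\notin S$, let $\Gamma^S_{ml}$ be the inner product of the projections of $\xi_m$ and $\xi_l$ orthogonally to $\{\xi_i:i\in S\}$. Call $W_0$ *unaligned* if all these numbers, including those with $m=l$, are nonzero. This holds for almost every $W_0$ and does not depend on $\Sigma$.

**Theorem A.1 (Shortest-path law).** *Fix $1\le k<n$.*

1. *For Lebesgue-almost every $(d,a,b)$ satisfying (4), all events of the recursion are regular, and (5) and (6) hold for every unaligned $W_0$. The interval after the last event is unbounded. For all sufficiently small $\varepsilon$, $M(t)$ converges as $t\to\infty$ to the matrix in (5) for the last active set.*
2. *The same conclusions hold for almost every Gaussian problem $(d,a,a)$ whose events are all regular.*

In Appendices A–D, *generic* means outside a null set of either the full family or the Gaussian family. All statements about polynomials hold in both. For $x\ne y$, the monomial $d_xa_y$ occurs among the rates (3) only in $\omega_{xy}$, and it occurs there exactly when $y\in S$. It follows that the edge rates of $\mathcal G_S$ are linearly independent polynomials.

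**Lemma A.2 (Order of events).** *Suppose the events are regular. Their times increase strictly. The first $k$ are entries at times $1/g_j$, and at most $k(n-k)$ replacements follow. If $r<k$, $m\notin S_r$, $y\in S_r$ and $\tau\in(\tau_r,\tau_{r+1}]$, then*

$$\ell_{my}(\tau)>\ell_{m0}(\tau)=1-g_m\tau. \tag{7}$$

*Proof.* After a reset, the only possible edge of length zero is the edge $sj$ of a replacement. Its new rate is negative by (4), so the next wait is positive.

If $m0$ is a shortest edge at $m$, every path from $m$ is at least that long. A reset therefore preserves this property and the length of $m0$. Since $\omega_{my}<g_m$, induction gives (7). Hence entries come first.

A replacement has $b_j>a_s$ and $a_j>b_s$, so $a_jb_j>a_sb_s$. Order the features by $a_ib_i$. The sum of the ranks of the active features increases at each replacement, and its range is $k(n-k)$. □

## B COORDINATES NEAR A PLATEAU

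A *pair* is an unordered pair of features, possibly equal. Pairs index the entries of $Q$.

**Lemma B.1 (Linearizing coordinates).** *For a generic problem, the rates (3) are distinct, and none equals $\sum_fN_f\omega_f$ with integers $N_f\ge0$ and $\sum_f N_f\ne1$. Near each $Q^S$ there are smooth coordinates*

$$X_e=Q_e-Q^S_e+O(\|Q-Q^S\|^2),\qquad\dot X_e=\omega_eX_e,$$

*which transform under sign flips as the entries $Q_e$ do.*

*Proof.* The rates are distinct polynomials. Evaluate them at the formal point

$$d_i=1,\qquad a_i=b_i=\begin{cases}-1,&i\in S,\\ \ \ 1,&i\notin S.\end{cases} \tag{8}$$

Every rate equals 2 there, so none of the excluded relations is a polynomial identity. There are countably many, so generically none holds.

Sternberg's theorem states that a smooth vector field is smoothly conjugate to its linear part near an equilibrium if no eigenvalue is a sum of two or more eigenvalues, with repetitions allowed. This gives coordinates with the stated linear part. Averaging $\sigma_x\sigma_yX_{xy}$, composed with the flip $\sigma$, over all $\sigma$ gives the symmetry and preserves the other properties. □

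A function is *flat* at a point if its Taylor series there is zero.

**Lemma B.2 (Invariant submanifolds).** *Let $\mathcal N$ be a smooth invariant submanifold through $Q^S$, with tangent space spanned by coordinate directions other than $e$. Then $X_e|_{\mathcal N}$ is flat at every point of $\mathcal N$ whose forward or backward orbit converges to $Q^S$ inside the chart.*

*Proof.* A lowest nonzero Taylor term at $Q^S$ would be an eigenpolynomial of the linearized flow on the tangent space. This would express $\omega_e$ as a sum of other rates, contrary to Lemma B.1. So $X_e|_{\mathcal N}$ is flat at $Q^S$.

At the other points, write $X_e=e^{-\omega_et}X_e\circ\varphi_t$, where $\varphi_t$ is the flow. The orbit approaches $Q^S$ exponentially, so along it every derivative of $X_e|_{\mathcal N}$ decays faster than any exponential. Derivatives of $\varphi_t$ of any fixed order grow at most exponentially. Let $t\to\pm\infty$. □

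For an event $S\to S'$, primes on coordinates and rates refer to $S'$. The *event coordinate* $X_*$ is $X_{jj}$ for an entry and $X_{js}$ for a replacement. Its rate is $\omega_*>0$.

**Lemma B.3 (Connecting orbit).** *The orbit that leaves $Q^S$ along the positive $X_*$ axis converges to $Q^{S'}$. Only the block indexed by $j$, or by $j$ and $s$, varies along it. Near $Q^{S'}$, only $X'_{jj}$ and, for a replacement, $X'_{sj}$ can be nonzero. In the latter case $X'_{sj}\ne0$.*

*Proof.* For an entry, $Q_{jj}$ grows logistically along an invariant line. For a replacement, the matrices whose $\{j,s\}$ block is $ww^\top$ form an invariant surface, with

$$\dot w_j=d_j\big(b_j-(b_j/a_j)w_j^2-w_s^2\big)w_j$$

and the symmetric equation for $w_s$. The squares obey a competitive Lotka–Volterra system. Since $b_j>a_s$ and $a_j>b_s$, the nullcline of $j$ lies strictly above that of $s$. Every interior orbit therefore converges to $(a_j,0)$, including the unstable curve of $(0,a_s)$.

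Apply Lemma B.2 to this curve at $Q^S$ and to the surface at $Q^{S'}$, or to the line for an entry. This identifies the vanishing coordinates. Finally, on the surface, $X'_{sj}$ is odd in $w_s$ with nonzero derivative, and $w_s$ never vanishes on the orbit. □

View a Taylor monomial in the $X_e$ as a multigraph. If it occurs in a function transforming as $Q_{xy}$, with $x\ne y$, its vertices of odd degree are exactly $x$ and $y$. It therefore contains a simple path between them. We call this the *parity rule*. For a path $P$, write $X_P=\prod_{e\in P}X_e$ and $\omega_P=\sum_{e\in P}\omega_e$.

**Lemma B.4 (Path coefficients).** *Let $P=(x_0,\dots,x_p)$ be a path through distinct features, and let $u_P$ be the coefficient of $X_P$ in $Q_{x_0x_p}$. Then $u_P$ is a nonzero rational function of the problem. If $p\ge2$ and $x_p\in S$, then $E_P=\omega_P-\omega_{x_0x_p}$ is irreducible, and $u_P$ has a simple pole along $E_P=0$.*

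*Proof.* We have $u_P=1$ for $p=1$. For $p\ge2$, equation (2) and the parity rule give

$$E_P\,u_P=-(d_{x_0}+d_{x_p})\sum_{0<i<p}u_{(x_0,\dots,x_i)}\,u_{(x_i,\dots,x_p)}. \tag{9}$$

At the point (8), $E_P=2(p-1)>0$. Induction shows that $u_P$ has sign $(-1)^{p-1}$ there.

Now let $y=x_p\in S$. Modify (8) by setting $d_{x_0}=2$ and leaving $a_y=b_y$ free. Subpaths that omit $x_0$ keep their value of $E$, while for $i\ge2$

$$E_{(x_0,\dots,x_i)}=2(i-1)+Q^S_{x_ix_i}-Q^S_{x_1x_1}.$$

This is positive for $i<p$, and we can choose $a_y$ to make it zero for $i=p$. All terms on the right of (9) then have the same sign. So the right side is finite and nonzero at a zero of $E_P$.

The polynomial $E_P$ is bilinear in $d$ and $(a,b)$. It is irreducible if two of the $d_i$ have linearly independent coefficients. The coefficient of $d_{x_0}$ is $a_y-Q^S_{x_1x_1}$. If $x_1$ is idle, the coefficient of $d_{x_1}$ contains $b_{x_1}$. If $x_1$ is active, the coefficient of $d_{x_{p-1}}$ contains $-a_y$ and no positive multiple of $a_{x_1}$. Both cases give independence. □

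## C THE TRANSITION COEFFICIENTS DO NOT VANISH

Fix an event. Merge $j$ and $s$ into one node $v$; for an entry, $v$ is just $j$. Every other feature is its own node and is called a *spectator*. A *route* $P$ is a sequence of pairs $e_1,\dots,e_p$ that forms a simple path on the nodes. The sign flips of nodes fix the connecting orbit, so the parity rule holds along it, with routes in place of paths.

Perturb the connecting orbit so that, near $Q^S$, we have $X_*=e^{\omega_*t}$, $X_{e_i}=\theta_ie^{\omega_{e_i}t}$, and all other coordinates zero. Let $e$ be a pair joining the end nodes of $P$. Near $Q^{S'}$, the coefficient of $\theta_1\cdots\theta_p$ in $X'_e$ has the form $C_{e,P}\,e^{\omega'_et}$. This defines the constant $C_{e,P}$.

**Proposition C.1 (Transition coefficients).** *For a generic problem:*

1. *If $P$ avoids $v$, then $C_{e,P}=1$ for $p=1$, and $C_{e,P}=0$ for $p\ge2$.*
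2. *In an entry, if $P$ visits $v$, then $C_{e,P}\ne0$ provided that $p=1$ or $e$ has an endpoint in $S$.*
3. *In a replacement, if $P$ visits $v$ and consists of edges of $\mathcal G_S$, and $e$ is an edge of $\mathcal G_{S'}$, then $C_{e,P}\ne0$.*

*Proof.* **Step 1: a linear system.** For features $x,y$ in distinct nodes of $P$, let $U_{xy}$ be the coefficient in $Q_{xy}$ of the product of the $\theta_i$ between those nodes. Within a node, let $U$ be the unperturbed orbit. By the parity rule, these are the only multilinear coefficients. Hence

$$\dot U_{xy}=(h_x+h_y)U_{xy}-(d_x+d_y)\sum_iU_{xi}U_{iy},$$

where $i$ ranges over the features in the nodes from that of $x$ to that of $y$, inclusive.

A *coarsening* of $P$ is a route with the same end nodes whose nodes form a subsequence of those of $P$. The products $\Xi_{P'}=\prod_{f\in P'}U_f$, indexed by coarsenings, satisfy a linear system $\dot\Xi=A(t)\Xi$. It is block triangular, with longer routes feeding shorter ones. The matrices $A(-\infty)$ and $A(+\infty)$ are triangular, with diagonals $\omega_{P'}$ and $\omega'_{P'}$.

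Let $K_{P'}(t)$ be the mixed derivative of $X'_e$ in the entries of $P'$, evaluated on the connecting orbit. The chain rule and the equation $\dot X'_e=\omega'_eX'_e$ give

$$C_{e,P}=e^{-\omega'_et}\langle K,\Xi\rangle,\qquad \dot K+A^\top K=\omega'_eK.$$

By Lemma B.3 and smoothness, there are asymptotic series

$$\Xi\sim\sum_{N\ge0}\Xi^Ne^{(\omega_P+N\omega_*)t}\quad(t\to-\infty),\qquad K\sim\sum_{N,N'\ge0}K^{N,N'}e^{(N\omega'_{jj}+N'\omega'_{sj})t}\quad(t\to+\infty).$$

They are normalized by $\Xi^0_P=K^{0,0}_e=1$, and $N'=0$ for an entry. Their remaining coefficients are determined recursively by dividing by

$$\omega_P+N\omega_*-\omega_{P'},\qquad (P',N)\ne(P,0), \tag{10}$$

$$\omega'_{P'}+N\omega'_{jj}+N'\omega'_{sj}-\omega'_e,\qquad (P',N,N')\ne(e,0,0). \tag{11}$$

No divisor is the zero polynomial. For (11), this is Lemma B.1. If (10) were zero, evaluation at (8) would force $N=0$ and $P'$ to have the same nodes as $P$. The monomials $d_xa_s$ would then force $P'=P$.

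**Step 2: continuation.** The spectator parameters enter $A$ polynomially, and the moving block of the orbit does not depend on them. Let them take complex values. On a bounded set of such values, $A$ is uniformly bounded and only finitely many divisors can vanish.

Truncate each series so late that its error in the differential equation decays faster than any solution of the homogeneous equation can grow. Integrate this error from the corresponding end by variation of constants. After multiplication by finitely many divisors, the result is holomorphic in the parameters. It is the only solution with the given series, because a nonzero solution cannot decay faster than every exponential. Thus $\Xi$, $K$ and $C_{e,P}$ extend meromorphically to all complex spectator parameters, with poles only at zeros of the divisors.

**Step 3: routes avoiding $v$, and single pairs.** If $P$ avoids $v$, then $A$ is constant, so $C_{e,P}=e^{(\omega_P-\omega_e)t}\langle K^{0,0},\Xi^0\rangle$. This must be independent of $t$, which proves part 1. For a single pair in an entry, the system is scalar, so $C_{e,P}\ne0$.

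In a replacement, let $x$ be an active spectator. Let $ww^\top$ be the moving block, and put $\Delta=\operatorname{diag}(d_j,d_s)$ and $h=\operatorname{diag}(h_j,h_s)$. The vector $\phi=(U_{xj},U_{xs})$ obeys

$$\dot\phi=\big(h-a_x\Delta-(d_x+\Delta)ww^\top\big)\phi,\qquad\text{while}\qquad\dot w=(h-\Delta ww^\top)w.$$

The four coefficients between the pairs $xj$ and $xs$ form a matrix. Away from zeros of the divisors it is invertible, since it pairs a basis of solutions with a basis of adjoint solutions. For $d_j\ne d_s$, the divisors are nonzero at generic points of both lines $d_x=-d_j$ and $a_x=0$.

On the line $d_x=-d_j$, the equation for $U_{xj}$ decouples, so $C_{xj,xs}=0$. Invertibility shows that $C_{xj,xj}$ and $C_{xs,xs}$ are nonzero.

On the line $a_x=0$, the function $w\exp(-d_x\int|w|^2)$ is a solution. Its series at $-\infty$ identifies it with a multiple of $\Xi$ for the pair $xs$. At $+\infty$, its leading term is a nonzero multiple of $e^{\omega'_{xj}t}(1,0)$, and its series contains no term of exponent $\omega'_{xs}$. So $C_{xj,xs}\ne0$ and $C_{xs,xs}=0$. Invertibility gives $C_{xs,xj}\neq0$.

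Each of the four meromorphic functions is therefore nonzero somewhere, and hence nonzero at almost every real point. For an idle spectator $x$, the system is the one with $a_x=0$, with an extra factor $e^{g_xt}$. This gives $C_{xj,xs}\ne0$, the only coefficient required in that case.

**Step 4: longer routes have a pole.** Let $p\ge2$ and let $P$ visit $v$. If the event is a replacement and $P$ joins a spectator $x$ to $v$, put $\hat e=xs$. Otherwise put $\hat e=e$. In each case we can write $\hat e=xy$ with $y\in S$.

Inserting the pair $js$ if necessary turns $P$ into a simple path $\hat P$ of features from $x$ to $y$. Let $N_0\in\{0,1\}$ count the inserted pairs. Then

$$E:=E_{\hat P}=\omega_P+N_0\omega_*-\omega_{\hat e}$$

is one of the divisors (10). It is irreducible by Lemma B.4. No other divisor is proportional to it, for the following reasons.

- $E$ contains $d_xa_y$ with coefficient one. In (10), proportionality therefore forces $P'=\hat e$, and then $N=N_0$.
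- If $\hat P$ visits $s$, then $E$ contains $d_ia_s$ for some $i\ne s$. No divisor (11) contains such a term.
- Otherwise $\hat e=e$, and the coefficient of $d_xa_y$ forces a proportional divisor (11) to equal $E$, with $P'\neq e$. If $j$ is interior to $\hat P$, then $d_jb_j$ has coefficient $2$ in $E$ and coefficient $-2N$ in (11). If $j=x$, then (11) contains $d_ya_j$ and $E$ does not.

Choose the spectator parameter $\zeta=d_x$, or $\zeta=a_y$ if $x=j$. The polynomial $E$ has degree one in $\zeta$. Fix the other parameters generically, and let $\zeta_0$ be its root. By irreducibility, no other divisor vanishes at $\zeta_0$.

It follows that $K$, and all components of $\Xi$ indexed by routes of two or more pairs, are holomorphic at $\zeta_0$. On the other hand, $\Xi^{N_0}_{\hat e}=u_{\hat P}$ has a simple pole there by Lemma B.4. The residue of $\Xi$ thus solves the system for single pairs, and its series begins with $(\operatorname{res}u_{\hat P})\,e^{\omega_{\hat e}t}$ in component $\hat e$. By uniqueness,

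$$\operatorname{res}_{\zeta_0}C_{e,P}=(\operatorname{res}_{\zeta_0}u_{\hat P})\;C_{e,\hat e}(\zeta_0).$$

By Step 3, the last factor can vanish only when $\hat e=xs$ with $x$ active. It then depends only on the parameters of $x,j,s$, and generically has countably many zeros in $d_x$. The irreducible polynomial $E$ also involves a parameter of the neighbor of $x$ on $P$, which is a different spectator. So $\zeta_0$ is a nonconstant rational function of that parameter, and generically avoids these zeros.

Thus $C_{e,P}$ has a pole as a meromorphic function of $\zeta$, so it has only countably many zeros. Fubini's theorem completes the proof. □

## D PROOF OF THE SHORTEST-PATH LAW

Fix a generic problem whose events are regular, and an unaligned $W_0$. Say that a quantity has *order at least* $\ell$ if its absolute value is at most $e^{-L(\ell-o(1))}$. It has *order exactly* $\ell$ if its absolute value is $e^{-L(\ell+o(1))}$. Choose $\rho>0$ so that every chart contains the box $\max_e|X_e|\le2\rho$.

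We prove by induction that, at some time $t_r=L(\tau_r+o(1))$, the trajectory lies in the box $\max_e|X_e|<\rho$ of $S=S_r$ and has three properties.

**(I)** For idle $m,l$, possibly equal, $X_{ml}=e^{(g_m+g_l)t_r-2L}(\Gamma^S_{ml}+o(1))$ if $|S|<k$. If $|S|=k$, then $X_{ml}$ has order at least $\ell$ for every $\ell$.

**(II)** For each edge $e$ of $\mathcal G_S$ between features, $X_e$ has order at least $\ell_e(\tau_r)$. Call $e$ *sharp* if the order is exact. Edges at $0$ count as sharp.

**(III)** The endpoints of any edge $e$ that is not sharp are joined by a path of sharp edges with the same length at $\tau_r$ and a strictly larger total rate.

These hold for $r=0$ with $t_0=0$.

**The plateau.** In the chart, the coordinates evolve exponentially, so their orders change just as the lengths do. By (III), for $\tau\in(\tau_r,\tau_{r+1}]$ every shortest path consists of sharp edges. In particular, the edge of the next event is sharp.

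Hence the trajectory stays in the box until $|X_*|=\rho$, at time $L(\tau_{r+1}+o(1))$. All other coordinates then have positive order. This includes the diagonal coordinates of active features, since they decay and $\tau_{r+1}>\tau_r$. In an entry, $X_*>0$ because $\Gamma^S_{jj}>0$. In a replacement, a sign flip lets us assume $X_*>0$.

**The transition.** By Lemma B.3, flowing for a fixed time carries the point with $X_*=\rho$ and all other coordinates zero into the box of $S'=S_{r+1}$. This defines $t_{r+1}$, and it expresses the new coordinates as smooth functions of the small old coordinates. Expand them to a degree so high that the remainders are negligible. The coefficient of $X_P$ in $X'_e$ is a nonzero multiple of $C_{e,P}$.

In a replacement, the edge $sj$ is sharp by Lemma B.3. Let $e$ be any other edge of $\mathcal G_{S'}$ between features. By the parity rule, each monomial in $X'_e$ contains a route, and any extra factor strictly increases its order.

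Contract the edge of length zero in $\mathcal G_S$. All remaining lengths are positive. A route gives a walk in the contracted graph, where a pair $ml$ of idle features is read as $m,0,l$. When $|S|=k$, routes containing such a pair are negligible by (I). The order of a route is at least the length of its walk. This proves the bound in (II) for $S'$.

By regularity, the minimum length is attained by a single path. Call the corresponding route $P$, reading $0$ as $j$. Its edges are sharp. Only one other route can give the same walk: in an entry, a segment $m,j,l$ with both ends idle can be replaced by the pair $ml$. That route avoids $v$ and has at least two pairs, so its coefficient is zero.

If $P$ visits $v$ or is a single pair, Proposition C.1 now shows that $e$ is sharp. Its proviso for entries is met: if $e$ has no endpoint in $S$, then $e=mj$, and $P$ is that single pair by (7).

Otherwise $P$ avoids $v$ and has at least two edges. Then $e$ was already an edge of $\mathcal G_S$, and regularity gives $\ell_P(\tau_{r+1})<\ell_e(\tau_{r+1})$. The previous reset gave $\ell_P(\tau_r)\ge\ell_e(\tau_r)$. Therefore $\omega_P>\omega_e$, and the event changes neither rate. Each edge of $P$ is its own shortest path, so it keeps its length and remains sharp. This proves (III).

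**Idle pairs.** Suppose $|S'|=k$. Near $Q^{S'}$, the matrices of rank $k$ form an invariant manifold whose tangent directions are the pairs that meet $S'$. The trajectory lies on it, within a distance of positive order from the connecting orbit. Lemma B.2 gives (I).

Suppose instead that $|S'|<k$, and let $m,l\notin S'$. If $m\neq l$, every monomial of $X'_{ml}$ has odd degree at $m$ and at $l$. If $m=l$, every monomial has even degree at $m$, and this degree is positive. Indeed, by Lemma B.2, both $X'_{mm}$ and all the $X_{mx}$ are flat along the connecting orbit on the invariant subspace where row $m$ vanishes.

By (7), the leading monomials are therefore $X_{ml}$ and $X_{mj}X_{jl}$. To this order, with $q=Q_{jj}$, equation (2) reads

$$\dot q=2(h_j-d_jq)q,\qquad \dot Q_{mj}=\big(g_m+h_j-(d_m+d_j)q\big)Q_{mj},$$

$$\dot Q_{ml}=(g_m+g_l)Q_{ml}-(d_m+d_l)Q_{mj}Q_{jl}.$$

The expression $Q_{ml}-Q_{mj}Q_{jl}/q$ consequently grows at the constant rate $g_m+g_l$. It is smooth at $q=a_j$, so nonresonance identifies it with $X'_{ml}$ to this order. Letting $t\to-\infty$ identifies it with $X_{ml}-X_{mj}X_{jl}/X_{jj}$, continued at the same rate. Since $\Gamma^{S'}_{ml}=\Gamma^S_{ml}-\Gamma^S_{mj}\Gamma^S_{jl}/\Gamma^S_{jj}$, this proves (I) and completes the induction.

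**Conclusion.** For $\tau$ strictly inside a plateau, all coordinates have positive order, which gives (5). At the last active set, all rates tangent to the manifold of rank $k$ are negative. The equilibrium thus attracts a neighborhood in that manifold, which gives the limit as $t\to\infty$.

Distinct simple paths in $\mathcal G_S$ have distinct total rates, so the shortest path from $x$ to $y$ is unique for all but finitely many $\tau$. Its edges are sharp. It corresponds to a unique path $P$ of features, after omitting $0$. The parity rule and Lemma B.4 give $Q_{xy}=(u_P+o(1))X_P$ with $u_P\ne0$, which is (6).

This proves part 2 of Theorem A.1. Part 1 follows from the next proposition, because algebraic independence holds almost everywhere. □

## E TIES ARE EXCEPTIONAL

**Proposition E.1 (Regularity).** *Assume (4). If the $3n$ numbers $(d,a,b)$ are algebraically independent over $\mathbb Q$, every event is regular.*

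*If $b=a$ and the $2n$ numbers $(d,a)$ are algebraically independent, all events are regular before the first replacement that repeats an earlier pair $(j,s)$ or has both $j$ and $s$ in $S_k$.*

*Proof.* Identify the parameters with indeterminates. Suppose the events before $r$ are regular, and let $js$ be an edge of positive rate that vanishes at $\tau_r$. Put $\pi=b_j-a_s$, with $a_0=0$.

**Step 1: lengths in terms of event times.** Given a path $P$ in $\mathcal G_{S_{r-1}}$, put $Z_{r-1}=P$. Obtain $Z_{q-1}$ from $Z_q$ by replacing each edge with the shortest path used to reset it. Each $Z_q$ is a walk in $\mathcal G_{S_q}$ with the same endpoints as $P$. Summing over the plateaus gives

$$\ell_P(\tau)=|Z_0|-\omega_P\tau+\sum_{1\le q<r}J_q\tau_q,\qquad J_q=\omega(Z_q)-\omega(Z_{q-1}). \tag{12}$$

Here $|Z_0|$ counts edges, and $\omega(Z_q)$ is the total rate in $\mathcal G_{S_q}$. Setting (12) to zero for an event edge expresses its time through earlier times. All times are therefore rational functions whose denominators are products of event rates.

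**Step 2: a new pole excludes ties.** We claim that $\tau_r$ has a pole along $\pi=0$ of higher order than any earlier time.

Granting this, suppose that two paths $P,P'$ have equal length at $\tau_r$. By (12), $\pi$ divides $\omega_P-\omega_{P'}$. The quotient is linear in $d$, and $b_j$ occurs in the rates only multiplied by $d_j$. So $\omega_P-\omega_{P'}$ is a constant multiple of the rate of $js$. By linear independence, the two paths differ at most in that edge.

Distinct simple paths with the same endpoints cannot differ in just one edge. Taking $P'$ empty also excludes a second edge of length zero. Hence event $r$ is regular.

For an entry, the claim is immediate from $\tau_r=1/(d_jb_j)$. It remains to treat replacements.

**Step 3: reduction modulo two.** Let $r_1<\dots<r_\mu=r$ be the events at which $j$ replaces $s$. Put $T_q=\pi^i\tau_q$, where $i$ counts these events up to and including $q$. The denominator of $T_q$ is free of $\pi$. It suffices to show that $T_r$ is nonzero modulo $\pi$.

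Write $\alpha_x=b_x-a_x$ and $\delta_x=d_x-1$. The ring $\mathbb F_2[d,a,b]/(\pi)$ is a polynomial ring in $\alpha$, $\delta$ and the $a_x$ with $x\ne j$. Localize it at the prime ideal $\mathfrak m$ generated by all $\alpha_x$ and $\delta_x$. The result is a domain in which these generators form a basis of $\mathfrak m/\mathfrak m^2$. By (4), $s$ never replaces $j$. All factors of the event rates other than $\pi$ are therefore units, and each $T_q$ has an image in this domain. We now compute there.

At $\delta=0$, an edge $xy$ has rate $f_x+f_y$, where $f_x=a_x$ for active $x$, $f_x=b_x$ for idle $x$, and $f_0=0$. In characteristic two, the rate of a walk then depends only on its endpoints. So $J_q|_{\delta=0}$ is the sum of $\alpha_x$ over the endpoints that change status at event $q$. In particular, $J_q\in\mathfrak m$.

Moreover, $|Z_0|$ is even for the edge of a replacement, because $\mathcal G_\varnothing$ is a star. Equation (12) thus gives $T_q\in\mathfrak m$ for $k<q<r_1$, and

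$$T_{r_1}\equiv\sum_{q=1}^kJ_q\tau_q\pmod{\mathfrak m^2},$$

where the $J_q$ belong to the edge $js$ at event $r_1$. This sum is nonzero modulo $\mathfrak m^2$, as two cases show.

- If $j,s\in S_k$, its value at $\delta=0$ is $\alpha_j/b_j+\alpha_s/b_s$.
- Otherwise take $x\in\{j,s\}\setminus S_k$. The coefficient of $\delta_x$ is a Laurent polynomial in $a$, which we evaluate at $a=(1,\dots,1)$. Every entry time is then $1$ modulo $\mathfrak m$, so the sum telescopes to $\omega(Z_k)-\omega(Z_0)$. At $a=b=1$ we have $\omega(Z_0)=d_j+d_s$, while $\omega(Z_k)$ involves only the variances of features in $S_k$. The coefficient is therefore $1$.

This proves $T_{r_1}\ne0$. The second case uses no $\alpha$, so it also proves the statement for Gaussian problems.

For later occurrences, multiply (12) by $\pi^i$. This removes the constant term and all times before $r_i$. Induction gives $T_q\in\mathfrak mT_{r_i}$ for $r_i<q<r_{i+1}$, and hence

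$$d_jT_{r_{i+1}}\in(J_{r_i}+\mathfrak m^2)\,T_{r_i},$$

where $J_{r_i}$ now belongs to the edge $js$ at event $r_{i+1}$. Both endpoints change status at event $r_i$, so $J_{r_i}|_{\delta=0}=\alpha_j+\alpha_s$. Thus $J_{r_i}\notin\mathfrak m^2$. Since the ring is a domain, $T_{r_{i+1}}\ne0$. This proves the claim and the proposition. □
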